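\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\bs}{\beta^\star}
\newcommand{\tadj}{\tau_{\rm adj}}

\begin{document}

\title{\bf A Frozen-Multiplier Proof of the End-to-End Error Bound for Bilevel Mesh-Free PDE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mesh-free solvers for partial differential equations (PDEs) can be tuned by bilevel optimization, with training residuals determining the coefficients and validation residuals determining the design parameters. Song, Zeng, Zhang, and Zhang recently bounded the error of the resulting PDE solution when both the lower-level problem and the adjoint system are solved inexactly. We give a shorter, self-contained proof of their result. Along the stationary branch, the Lagrangian equals the validation objective for every multiplier. We freeze the multiplier at the computed adjoint and apply the chain rule once, which gives the hypergradient error exactly. The argument needs no exact adjoint, no perturbation formula for inverse matrices, and no invertibility of the damped Hessian. A direct chain of classical inequalities then yields the finite-iteration and asymptotic PDE error bounds with the original constants.
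\end{abstract}

\section{Introduction}

Kernel collocation, random feature methods, and physics-informed neural networks approximate the solution of a PDE by making its residual small at sampled points. Their accuracy depends on design parameters such as lengthscales, feature scales, and residual weights. Song, Zeng, Zhang, and Zhang \cite{SZZZ} select these parameters by an inexact hypergradient method. Their main result is an end-to-end bound on the error of the computed solution \cite[Theorem~4.9]{SZZZ}, which is supplied with a hypergradient estimate \cite[Theorem~3.8]{SZZZ} and has an asymptotic form \cite[Corollary~4.10]{SZZZ}. This note proves all three statements.

\subsection{Problem Setting}\label{sec:setting}

Let $u$ solve $\mathcal L[u]=f$ in a bounded domain $\Omega$, with $\mathcal B[u]=g$ on $\partial\Omega$. The trial functions are
\[
\widehat u(\beta,\omega):=\sum_{j=1}^M\beta_j\psi_j(\cdot\,;\omega),
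\qquad \beta\in\R^M,\quad \omega\in\R^{n_\omega},
\]
and their interior and boundary residuals are $\varrho_I:=\mathcal L[\widehat u]-f$ and $\varrho_B:=\mathcal B[\widehat u]-g$. The lower-level objective $\cE(\beta,\omega)$ is a regularized least-squares loss on training points. Its particular form plays no role below. The upper-level objective is
\[
\cJ(\beta,\omega):=\frac12\sum_{a\in\{I,B\}}\frac1{N_a}\sum_{i=1}^{N_a}|\varrho_a(X_i^a;\beta,\omega)|^2,
\]
where $X_i^I\in\Omega$ and $X_i^B\in\partial\Omega$ are the validation points. Since $\cE$ may be nonconvex in $\beta$, one follows a selected branch $\bs$ of stationary points and minimizes the reduced objective $\Phi$:
\begin{equation}\label{eq:branch}
\nabla_\beta\cE(\bs(\omega),\omega)=0,
\qquad
\Phi(\omega):=\cJ(\bs(\omega),\omega).
\end{equation}

\subsection{Related Work and Motivations}

Error bounds for inexact hypergradients appear in Pedregosa \cite{Ped}, and Ehrhardt and Roberts \cite{ER} give explicit a posteriori versions for strongly convex lower levels. The proof in \cite[Lemmas~11--14]{ER} starts from the inverse-Hessian formula for $\nabla\Phi$ and shows that this formula is locally Lipschitz in the lower-level variable. The proof in \cite{SZZZ} follows this route at a nondegenerate stationary point and adds a resolvent identity to handle damping. It passes through three auxiliary adjoints: the exact one, and the undamped and damped ones at the computed coefficients. A second route, common in PDE-constrained optimization, first bounds the distance between the computed and exact adjoints and then inserts it into the gradient formula \cite{ABKK,MB}. Both routes solve for an exact adjoint and then perturb it.

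Our starting point is older. The reduced objective agrees with the Lagrangian for every multiplier, and this is the classical way to derive the adjoint method; see C\'ea \cite{Cea} and \cite[Section~1.6]{HPUU}. In that derivation the multiplier is chosen to cancel the derivative of the state. We keep the multiplier that the algorithm returns. Among bilevel results, the closest Lagrangian estimate known to us is \cite[Theorem~2]{GWY}, which bounds $\|\nabla\Phi\|$ by the partial gradients of the same Lagrangian under strong convexity. Pairings of adjoint residuals with state sensitivities also occur in reduced-basis gradient estimates \cite{KMOSV}.

The other ingredients are standard and are also used in \cite{SZZZ}. They are Hoeffding's inequality \cite{Hoe} on a finite net, the usual comparison of empirical and population minima, and the descent argument under the Polyak--\L{}ojasiewicz (PL) condition \cite{Pol,KNS}, in its form for biased gradients \cite{AS}. We claim no new idea in these steps and include them so that the proof is complete.

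\subsection{Our Approach and Contributions}

The simplification consists of never solving for an exact adjoint on the way to the PDE error bound.
\begin{enumerate}
\item Theorem~\ref{thm:hyper} bounds the hypergradient error for an arbitrary adjoint vector by one application of the chain rule. Damping and truncation enter through a single residual. The formula for $\nabla\Phi$, the three auxiliary adjoints, the Lipschitz estimate for the inverse Hessian, and the resolvent identity are all unnecessary.
\item The same theorem dispenses with the hypothesis that the damped Hessian is nonsingular. When that hypothesis holds, \cite[Theorem~3.8]{SZZZ} follows in its original form from one substitution and one line of algebra (Corollary~\ref{cor:split}).
\item Theorem~\ref{thm:main} proves \cite[Theorem~4.9]{SZZZ} directly, without the intermediate oracle and terminal theorems of that paper. Corollary~\ref{cor:limit} gives the asymptotic bound and allows variable step sizes.
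\end{enumerate}
Apart from elementary calculus, we use only the implicit function theorem and Hoeffding's inequality. No result of \cite{SZZZ} is assumed.

\subsection{Organization}

Section~\ref{sec:alg} recalls the iteration. Section~\ref{sec:hyper} treats the hypergradient error, and Section~\ref{sec:pde} proves the PDE error bounds. Section~\ref{sec:end} concludes.

\section{Algorithm}\label{sec:alg}

Unmarked norms are Euclidean or spectral. Write
\[
b:=\nabla_\beta\cJ,\qquad H:=\nabla^2_{\beta\beta}\cE,\qquad A:=\nabla^2_{\omega\beta}\cE\in\R^{n_\omega\times M}.
\]
At step $k$, the method of \cite{SZZZ} computes coefficients $\widehat\beta^k$ by finitely many damped Gauss--Newton steps. Let $b^k,H^k,A^k$ be the values of $b,H,A$ at $(\widehat\beta^k,\omega^k)$. For a damping parameter $\mu\ge0$, preconditioned minimum residual iterations return an approximate solution $v^k$ of $(H^k+\mu I)v=b^k$. The update is
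\begin{equation}\label{eq:update}
\omega^{k+1}=\omega^k-\alpha_kd^k,
\qquad
d^k:=\nabla_\omega\cJ(\widehat\beta^k,\omega^k)-A^kv^k.
\end{equation}
The inner solvers enter the analysis only through their outputs and the residuals
\[
\eta_k:=\|\nabla_\beta\cE(\widehat\beta^k,\omega^k)\|,
\qquad
r^k:=b^k-(H^k+\mu I)v^k.
\]
We denote the hypergradient error by $e^k:=d^k-\nabla\Phi(\omega^k)$.

\section{Hypergradient Analysis with a Frozen Multiplier}\label{sec:hyper}

In this section we fix a parameter $\bar\omega$, put $\bar\beta:=\bs(\bar\omega)$, and omit the argument $\bar\omega$ from functions of $(\beta,\omega)$.

\subsection{Local Control of the Lower-Level Response}

\begin{assumption}[Nondegenerate response]\label{ass:local}
There is an open ball $\cN$ centered at $\bar\beta$ such that $\cE\in C^2$ and $\cJ\in C^1$ on a neighborhood of $\cN\times\{\bar\omega\}$, and
\[
m:=\tfrac12\sigma_{\min}(H(\bar\beta))>0,
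\qquad
\|H(\beta)-H(\bar\beta)\|\le m\quad(\beta\in\cN).
\]
\end{assumption}

In \cite{SZZZ}, the last inequality is ensured by taking the radius of $\cN$ times the Lipschitz constant of $H$ to be at most $m$. Since $\nabla_\beta\cE$ is $C^1$ and $H(\bar\beta)$ is nonsingular, the implicit function theorem \cite[Theorem~9.28]{Rud} shows that the zeros of $\nabla_\beta\cE$ near $(\bar\beta,\bar\omega)$ form the graph of a $C^1$ function of $\omega$. As in \cite{SZZZ}, the selected branch is understood to be this function near $\bar\omega$. We set $S:=D\bs(\bar\omega)^\top$ and need no formula for it.

\begin{proposition}\label{prop:response}
Under Assumption~\ref{ass:local}, $\|\beta-\bar\beta\|\le\|\nabla_\beta\cE(\beta)\|/m$ for all $\beta\in\cN$.
\end{proposition}

\begin{proof}
The derivative of $\beta\mapsto\nabla_\beta\cE(\beta)-H(\bar\beta)\beta$ has norm at most $m$ on the convex set $\cN$. With $h=\beta-\bar\beta$, this gives $\|\nabla_\beta\cE(\beta)-H(\bar\beta)h\|\le m\|h\|$, whereas $\|H(\bar\beta)h\|\ge2m\|h\|$.
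\end{proof}

\subsection{Accuracy of the Computed Direction}

\begin{assumption}[Lipschitz derivatives]\label{ass:lip}
The maps $\nabla_\omega\cJ$, $b$, $A$, and $H$ are Lipschitz on $\cN$.
\end{assumption}

Let $L_0>0$ and $L_1\ge0$ be Lipschitz constants on $\cN$ of $\nabla_\omega\cJ+Sb$ and $A+SH$, respectively. For $v\in\R^M$, put $d(\beta,v):=\nabla_\omega\cJ(\beta)-A(\beta)v$.

\begin{theorem}\label{thm:hyper}
Under Assumptions~\ref{ass:local} and~\ref{ass:lip}, all $\beta\in\cN$ and $v\in\R^M$ satisfy
\begin{equation}\label{eq:hyper}
\|d(\beta,v)-\nabla\Phi(\bar\omega)\|
\le(L_0+L_1\|v\|)\,\|\beta-\bar\beta\|+\bigl\|S\bigl(b(\beta)-H(\beta)v\bigr)\bigr\|.
\end{equation}
\end{theorem}

\begin{proof}
Fix $v$ and let $\ell:=\cJ-v^\top\nabla_\beta\cE$. By \eqref{eq:branch}, $\Phi(\omega)=\ell(\bs(\omega),\omega)$ near $\bar\omega$. The chain rule gives $\nabla\Phi(\bar\omega)=G(\bar\beta)$, where
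\[
G:=\nabla_\omega\ell+S\nabla_\beta\ell=d(\cdot,v)+S(b-Hv).
\]
Therefore
\begin{equation}\label{eq:identity}
d(\beta,v)-\nabla\Phi(\bar\omega)=G(\beta)-G(\bar\beta)-S\bigl(b(\beta)-H(\beta)v\bigr).
\end{equation}
Since $G=(\nabla_\omega\cJ+Sb)-(A+SH)v$ is $(L_0+L_1\|v\|)$-Lipschitz, \eqref{eq:hyper} follows.
\end{proof}

Now take $\bar\omega=\omega^k$, write $\cN_k,m_k$ for $\cN,m$, and suppose $\widehat\beta^k\in\cN_k$. The quantities $S,L_0,L_1$ also refer to $\omega^k$. Because $b^k-H^kv^k=\mu v^k+r^k$, Theorem~\ref{thm:hyper} and Proposition~\ref{prop:response} give
\begin{equation}\label{eq:computed}
\|e^k\|\le(L_0+L_1\|v^k\|)\frac{\eta_k}{m_k}+\mu\|Sv^k\|+\|Sr^k\|.
\end{equation}
The three terms are due to the lower-level solve, the damping, and the adjoint solve. If the stopping tests
\begin{equation}\label{eq:tests}
\eta_k\le\varepsilon_k,\qquad\|r^k\|\le\tadj\max\{1,\|b^k\|\}
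\end{equation}
hold, then
\begin{equation}\label{eq:tol}
\|e^k\|\le C_{3,k}\Bigl(\frac{\varepsilon_k}{m_k}+\mu+\tadj\Bigr)
\end{equation}
with $C_{3,k}=\max\{L_0+L_1\|v^k\|,\ \|Sv^k\|,\ \|S\|\max\{1,\|b^k\|\}\}$.

This is all that Section~\ref{sec:pde} needs. For completeness, we also recover \cite[Theorem~3.8]{SZZZ} in its original form, whose constants do not involve $v^k$.

\begin{corollary}\label{cor:split}
Let Assumptions~\ref{ass:local} and~\ref{ass:lip} hold at $\omega^k$, and let $\widehat\beta^k\in\cN_k$. Then $\|(H^k)^{-1}\|\le1/m_k$. Put $v_H:=(H^k)^{-1}b^k$, $d_H:=d(\widehat\beta^k,v_H)$, and $C_{\beta,k}:=L_0+L_1\sup_{\cN_k}\|b\|/m_k<\infty$. We have
\begin{equation}\label{eq:dH}
\|d_H-\nabla\Phi(\omega^k)\|\le C_{\beta,k}\|\widehat\beta^k-\bs(\omega^k)\|\le C_{\beta,k}\frac{\eta_k}{m_k}.
\end{equation}
If $\overline H:=H^k+\mu I$ is nonsingular and $\kappa:=\|\overline H^{-1}\|$, then
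\begin{align}
e^k&=\bigl(d_H-\nabla\Phi(\omega^k)\bigr)+\mu A^k\overline H^{-1}(H^k)^{-1}b^k+A^k\overline H^{-1}r^k,\label{eq:split}\\
\|e^k\|&\le C_{\beta,k}\frac{\eta_k}{m_k}+\frac{\mu\kappa}{m_k}\|A^k\|\,\|b^k\|+\|A^k\|\,\|\overline H^{-1}r^k\|.\label{eq:splitbound}
\end{align}
Under \eqref{eq:tests}, the bound \eqref{eq:tol} then also holds with
\[
C_{3,k}=\max\bigl\{C_{\beta,k},\ \kappa\|A^k\|\,\|b^k\|/m_k,\ \kappa\|A^k\|\max\{1,\|b^k\|\}\bigr\}.
\]
\end{corollary}

\begin{proof}
Assumption~\ref{ass:local} gives $\|H^kx\|\ge(2m_k-m_k)\|x\|$ for all $x$, and the Lipschitz map $b$ is bounded on the ball $\cN_k$. For $v=v_H$ the last term of \eqref{eq:hyper} vanishes, so \eqref{eq:dH} follows with Proposition~\ref{prop:response}. Next, $d^k-d_H=A^k(v_H-v^k)$ and $\overline H(v_H-v^k)=\mu v_H+r^k$, which is \eqref{eq:split}. Taking norms and inserting \eqref{eq:tests} gives the remaining claims.
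\end{proof}

\begin{remark}
The factor $\kappa$ in \eqref{eq:splitbound} can overstate the error without limit. Take $\cE=\frac12((\beta-\omega)^2-\frac12)^2$, $\cJ=\frac12\beta^2$, and the branch $\bs(\omega)=\omega$. At $\widehat\beta^k=\omega^k=1$ we have $H^k=-1$, $A^k=b^k=S=1$, and $e^k=-(1+v^k)$. Thus \eqref{eq:hyper} is an equality for every $v^k$ and $\mu$. The right-hand side of \eqref{eq:splitbound} is at least $2\mu/|1-\mu|$, and it is undefined at $\mu=1$.
\end{remark}

\section{From Validation Residuals to the PDE Error}\label{sec:pde}

\subsection{Validation Sampling and Residual Stability}

Let $\cW\subset\R^{n_\omega}$ be a nonempty compact set on which $\bs$ is defined, with $\cW$ and $\bs$ chosen independently of the validation points. For $a\in\{I,B\}$, the points $X_i^a$ are independent with law $\nu_a$. Let $\varrho^\star(\omega)$ be the residual pair of $\widehat u(\bs(\omega),\omega)$. Assume that $\varrho^\star$ is continuous from $\cW$ to $C(\overline\Omega)\times C(\partial\Omega)$, normed by the larger of the two supremum norms. Define
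\[
R(\omega):=\sum_{a\in\{I,B\}}\int|\varrho_a^\star(\omega)|^2\,d\nu_a,
\qquad R_\star:=\inf_{\cW}R,
\qquad \Phi_\star:=\inf_{\cW}\Phi.
\]
The PDE error is measured in a normed space $X$.

\begin{assumption}[Stability along the branch]\label{ass:stab}
There are finite constants $C$ and $L_\Psi$ such that, for all $\omega\in\cW$ and $h\in\R^M$,
\[
\|\widehat u(\bs(\omega),\omega)-u\|_X\le C\,R(\omega)^{1/2},
\qquad
\|\widehat u(h,\omega)\|_X\le L_\Psi\|h\|.
\]
\end{assumption}

These are among the hypotheses of \cite[Theorem~4.9]{SZZZ}. The first is the composition of the two inequalities in \cite[Assumption~4.1]{SZZZ}, restricted to the branch, with $C=C_{\rm stab}C_{\rm loc}$. The second holds with $L_\Psi=L_{\Psi,X}$.

The class $\mathcal F:=\varrho^\star(\cW)$ is compact. Fix $\epsilon>0$ and $\zeta\in(0,1)$. Let $n$ be the least size of an $\epsilon$-net of $\mathcal F$ contained in $\mathcal F$, and put $B_a:=\sup_{\varrho\in\mathcal F}\|\varrho_a\|_\infty$. The sampling error of \cite[Corollary~4.4]{SZZZ} is
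\[
\delta^2:=\sum_{a\in\{I,B\}}\left(4\epsilon B_a+B_a^2\sqrt{\frac{\log(4n/\zeta)}{2N_a}}\right).
\]

\begin{proposition}\label{prop:sample}
With probability at least $1-\zeta$,
\begin{equation}\label{eq:event}
|R(\omega)-2\Phi(\omega)|\le\delta^2\qquad\text{for all }\omega\in\cW.
\end{equation}
\end{proposition}

\begin{proof}
Put $D_a(\varrho):=\int|\varrho_a|^2d\nu_a-N_a^{-1}\sum_i|\varrho_a(X_i^a)|^2$, so that $R-2\Phi=(D_I+D_B)\circ\varrho^\star$. Hoeffding's inequality \cite{Hoe} states that the mean of $N$ independent variables in $[0,c]$ differs from its expectation by more than $c\sqrt{t/(2N)}$ with probability at most $2\exp(-t)$. Apply it with $c=B_a^2$ and $t=\log(4n/\zeta)$ to $D_I$ and $D_B$ at each of the $n$ net points. All $2n$ bounds hold except with probability at most $\zeta$. Since $D_a$ is $4B_a$-Lipschitz on $\mathcal F$, passing from the net to $\mathcal F$ adds at most $4\epsilon B_a$.
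\end{proof}

\subsection{Finite-Iteration and Asymptotic PDE Error Bounds}

For constants $L_\Phi,\mu_\Phi>0$, write
\[
\Delta_k:=\Phi(\omega^k)-\Phi_\star,
\qquad
Q_{j,K}:=\prod_{i=j}^{K-1}(1-\alpha_i\mu_\Phi),
\qquad Q_{K,K}:=1.
\]
We can now prove the main theorem, which contains \cite[Theorem~4.9]{SZZZ}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:stab} hold, let $K\ge0$, and let $\omega^0,\dots,\omega^K\in\cW$ be generated by \eqref{eq:update}. For each $k<K$, suppose that $0<\alpha_k\le\min\{1/L_\Phi,1/\mu_\Phi\}$, that $\nabla\Phi$ is $L_\Phi$-Lipschitz on the segment $[\omega^k,\omega^{k+1}]$, and that the PL inequality $\|\nabla\Phi(\omega^k)\|^2\ge2\mu_\Phi\Delta_k$ holds. Suppose also that Assumption~\ref{ass:local} holds at $\omega^K$, with $\widehat\beta^K\in\cN_K$ and $\eta_K\le\varepsilon_K$. Then, on the event \eqref{eq:event},
\begin{equation}\label{eq:main}
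\|\widehat u(\widehat\beta^K,\omega^K)-u\|_X
\le C\Biggl[R_\star+2\delta^2+2Q_{0,K}\Delta_0+\sum_{j=0}^{K-1}\alpha_jQ_{j+1,K}\|e^j\|^2\Biggr]^{1/2}+\frac{L_\Psi}{m_K}\varepsilon_K.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=\nabla\Phi(\omega^k)$. Integrating $\nabla\Phi$ along the $k$th segment and using $\alpha_kL_\Phi\le1$ gives
\[
2\Delta_{k+1}-2\Delta_k\le-2\alpha_k\,p^\top d^k+\alpha_k\|d^k\|^2
=\alpha_k\bigl(\|e^k\|^2-\|p\|^2\bigr)
\le\alpha_k\|e^k\|^2-2\alpha_k\mu_\Phi\Delta_k.
\]
Multiply by $Q_{k+1,K}\ge0$ and sum over $k<K$. The sum telescopes to
\[
2\Delta_K\le2Q_{0,K}\Delta_0+\sum_{j=0}^{K-1}\alpha_jQ_{j+1,K}\|e^j\|^2.
\]
Using \eqref{eq:event} first at $\omega^K$ and then under the infimum over $\cW$, we obtain
\[
R(\omega^K)\le2\Delta_K+2\Phi_\star+\delta^2\le2\Delta_K+R_\star+2\delta^2.
\]
Finally, $\widehat u$ is linear in $\beta$, so Assumption~\ref{ass:stab} and Proposition~\ref{prop:response} give
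\[
\|\widehat u(\widehat\beta^K,\omega^K)-u\|_X\le C\,R(\omega^K)^{1/2}+L_\Psi\varepsilon_K/m_K.
\]
The last three displays prove \eqref{eq:main}.
\end{proof}

For $K=0$ the conditions on the steps are void, and \eqref{eq:main} is the optimizer-independent bound of \cite[Theorem~4.8]{SZZZ}. For $K\ge1$, the errors $e^j$ are controlled by \eqref{eq:computed} or \eqref{eq:tol} wherever the hypotheses of Section~\ref{sec:hyper} hold. This leads to the following statement, whose constant-step case is \cite[Corollary~4.10]{SZZZ}.

\begin{corollary}\label{cor:limit}
Let the hypotheses of Theorem~\ref{thm:main} hold for every $K\ge1$, with $\sum_k\alpha_k=\infty$. For every $k\ge0$, let Assumptions~\ref{ass:local} and~\ref{ass:lip} hold at $\omega^k$ with $\widehat\beta^k\in\cN_k$, and let \eqref{eq:tests} hold with $\varepsilon_k=\varepsilon_\beta$. Suppose that $m_k\ge\underline m>0$ and $C_{3,k}\le\overline C_3$, for any choice of constants valid in \eqref{eq:tol}. Then, on the event \eqref{eq:event},
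\[
\limsup_{k\to\infty}\|\widehat u(\widehat\beta^k,\omega^k)-u\|_X
\le C\Biggl[R_\star+2\delta^2+\frac{\overline C_3^2}{\mu_\Phi}\Bigl(\frac{\varepsilon_\beta}{\underline m}+\mu+\tadj\Bigr)^2\Biggr]^{1/2}+\frac{L_\Psi}{\underline m}\varepsilon_\beta.
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:tol} into \eqref{eq:main}. Since $\alpha_j\mu_\Phi Q_{j+1,K}=Q_{j+1,K}-Q_{j,K}$, the weights $\alpha_jQ_{j+1,K}$ sum to at most $1/\mu_\Phi$. Moreover, $Q_{0,K}\le\exp(-\mu_\Phi\sum_{j<K}\alpha_j)\to0$.
\end{proof}

\section{Conclusions and Perspectives}\label{sec:end}

The end-to-end bound of \cite{SZZZ} follows from the identity \eqref{eq:identity}, a mean value inequality, and the standard sampling and descent estimates. The identity holds for every adjoint vector, so it covers other forms of damping, preconditioning, and early termination without further argument. Residual stability and the PL inequality remain hypotheses, as they are in \cite{SZZZ}, and must be checked for the PDE and solver at hand.

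\end{document}
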